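# A Short Error Analysis for Optimizing Fairness Over the Set of Good Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The FaiRS algorithm of Coston, Rambachan and Chouldechova searches for the smallest predictive disparity among models that meet a loss tolerance. Their main theorem bounds its running time, its excess loss and its excess disparity. We prove this theorem, for the same algorithm and with the same rates, from two short lemmas. The first bounds the duality gap by an area under the logistic curve. The second bounds the sampling error of whole predictions, which avoids treating each threshold separately. The only external result is the bounded differences inequality. The proof gives explicit constants and identifies a necessary qualification on the original tuning parameters in small samples. One further identity gives the guarantee under selective labels.

## 1 Introduction

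An auditor who finds disparities in a risk score will want to know whether an equally accurate score could have avoided them. Coston, Rambachan and Chouldechova [1] address this question with FaiRS, an exponentiated gradient algorithm that minimizes disparity subject to a bound on loss. Their Theorem 1 concerns model classes with Rademacher complexity $O(n^{-\phi})$. It states that FaiRS stops after $O(n^{4\phi})$ iterations and either returns a nearly feasible, nearly optimal model or correctly reports infeasibility.

The proof in [1] runs through seven lemmas and imports its convergence and concentration results from [3]. We ask how much of this apparatus the theorem needs, and find that three observations remove most of it.

First, the algorithm splits each prediction into $N$ threshold classifiers, but the concentration argument need not do so. The threshold costs and their offset add up to the sample mean of one $[0,1]$-valued function. We concentrate that mean once. Thresholds then appear only inside an expectation, where averaging over them costs nothing.

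Second, there is one constraint, so the dual iterate moves on a line. The duality gap is controlled by a Riemann sum along its path, and the corresponding integral depends only on the endpoint.

Third, the stopping rule is itself a penalty inequality, which gives near-optimality and near-feasibility together.

**Contributions:** We (1) give a short, self-contained proof of Theorem 1 of [1] with explicit constants [§4, §B, §C]; (2) show that the qualification we place on its tuning parameters cannot be dropped [§A]; and (3) derive the selective labels guarantee from the same argument [§5].

## 2 Background and Related Work

### 2.1 The Set of Good Models

Breiman [4] drew attention to the many different models that can fit one dataset almost equally well. Recent work on their fairness includes stopping rules for searches by retraining [5] and inference on fairness-accuracy frontiers under selective labels [6]. These papers study other procedures. The only earlier proof of the FaiRS guarantee that we know is the one in [1].

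### 2.2 Analyses of the Reductions Approach

FaiRS builds on the reductions of Agarwal et al. [2, 3], which use the game-solving scheme of Freund and Schapire [7]. The discretization and its telescoping identity come from [3]. A recent multi-class extension [8] also proves convergence by invoking a general regret bound. The table compares the proof in [1] with ours.

| Step | Proof in [1] | This paper |
|---|---|---|
| Termination | Lemma 2, deferred to the regret analysis of [2, 3] | One integral |
| Quality of the output | Lemmas 3–6, through approximate complementary slackness | Read from the stopping rule |
| Sampling error | Lemma 7, quoted from [3], at every threshold, and Hoeffding's inequality for the offset: $3N+1$ events | One lemma, proved here: 3 events |
| Discretization | Lemma 1, a lemma of [3], and an intermediate population problem | Two identities, with no intermediate problem |

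### 2.3 Classical Tools

The individual techniques we use are known. Our integral is the two-expert form of the potential argument for exponential weights [9, Chapter 2], and one-dimensional analyses of two experts appear in, for example, [10]. The penalty inequality is an instance of exact penalization [11] and occurs as an intermediate step in Lemma 5 of [1], following [2]. Symmetrization with bounded differences is the standard route to Rademacher bounds [12], and our convexity step is the usual proof of Kahane's contraction principle [13, Chapter 4]. The closest precedent for our first observation is a remark in [3] that their loss bound can be expressed through the complexity of the regressors themselves.

## 3 Setting and Problem Formulation

We observe $n$ independent copies of $(X,A,Y)$, with features $X\in\mathcal X$, attribute $A\in\{0,1\}$ and outcome $Y\in\mathcal Y\subseteq[0,1]$. Let $\mathcal F$ be a class of functions $f:\mathcal X\to[0,1]$. The loss $l:\mathcal Y\times[0,1]\to[0,1]$ satisfies
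$$|l(y,u)-l(y',u')|\le|y-y'|+|u-u'|.$$

Fix events $\mathcal E_0,\mathcal E_1$ of positive probability, determined by $(A,Y)$. Write $\mathbb E_a$ for expectation given $\mathcal E_a$, $\hat{\mathbb E}$ for the sample mean, and $\hat{\mathbb E}_a$ for the mean over the $n_a$ observations in $\mathcal E_a$. For real $\beta_0,\beta_1$, put $b=|\beta_0|+|\beta_1|$ and
$$\operatorname{loss}(f)=\mathbb E\,l(Y,f(X)),\qquad \operatorname{disparity}(f)=\sum_{a=0,1}\beta_a\,\mathbb E_a f(X).$$
Functions of $f$ extend to distributions $Q\in\Delta(\mathcal F)$ by averaging. Given $\epsilon\ge0$, the target problem is
$$\min_{Q\in\Delta(\mathcal F)}\operatorname{disparity}(Q)\quad\text{subject to}\quad \operatorname{loss}(Q)\le\epsilon. \tag{1}$$

As usual, suprema over $\mathcal F$ are assumed measurable. Groups with $\beta_a=0$ are omitted. If $n_a=0$, the empty mean is $0$ and the corresponding error bound is $+\infty$.

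## 4 Optimizing Over the Set of Good Models

### 4.1 The FaiRS Algorithm

We restate the algorithm of [1]. Fix an integer $N\ge1$, let $\alpha=1/N$, and let $Z$ be uniform on $\{\alpha,2\alpha,\dots,1\}$. Set $h_f(x,z)=1\{f(x)\ge z\}$ and $\mathcal H=\{h_f:f\in\mathcal F\}$. Let $\underline y\in\mathcal Y$ be a fixed rounding of $y$ with $|\underline y-y|\le\alpha/2$. With the convention $l(y,u)=l(y,1)$ for $u>1$, define
$$c(y,z)=N\big(l(y,z+\tfrac\alpha2)-l(y,z-\tfrac\alpha2)\big)\in[-1,1],\qquad \hat c_0=\hat{\mathbb E}\,l(\underline Y,\tfrac\alpha2).$$
Given an empirical tolerance $\hat\epsilon$, the empirical disparity and the constraint violation are
$$d(f)=\sum_a\beta_a\,\hat{\mathbb E}_a\mathbb E_Z\,h_f(X,Z),\qquad g(f)=\hat{\mathbb E}\,\mathbb E_Z\big[c(\underline Y,Z)h_f(X,Z)\big]-\hat\epsilon .$$
Both take finitely many values as $f$ varies, so the minima below exist. The Lagrangian is $L(Q,\lambda)=d(Q)+\lambda g(Q)$.

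Let $\sigma(\theta)=e^\theta/(1+e^\theta)$ and $u_+=\max\{u,0\}$. Let $\rho=\max_f|g(f)|$, or $\rho=1$ if $g\equiv0$. The algorithm takes a multiplier bound $B>0$ and an accuracy $\nu>0$. Its learning rate is $\eta=\nu/(2\rho^2B)$, as in the analysis of [1].

**Algorithm 1 (FaiRS).** Start from $\theta_1=0$. For $t=1,2,\dots$:

1. Set $\lambda_t=B\sigma(\theta_t)$, choose $f_t\in\arg\min_fL(f,\lambda_t)$, and set $\theta_{t+1}=\theta_t+\eta g(f_t)$.
2. Let $Q_t$ be the uniform mixture of $f_1,\dots,f_t$, and let $\bar\lambda_t$ be the mean of $\lambda_1,\dots,\lambda_t$. Compute
$$\overline L_t=d(Q_t)+B\,g(Q_t)_+,\qquad \underline L_t=\min_fL(f,\bar\lambda_t).$$
3. If $\overline L_t$ and $\underline L_t$ are both within $\nu$ of $L(Q_t,\bar\lambda_t)$, stop. On stopping, return $\hat Q=Q_t$ if $g(Q_t)\le(b+2\nu)/B$, and return *null* otherwise.

### 4.2 Error Analysis

For independent uniform signs $\xi_i$, the Rademacher complexity of $\mathcal H$ is
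$$R_m(\mathcal H)=\sup_{(x_i,z_i)_{i\le m}}\mathbb E_\xi\sup_f\Big|\frac1m\sum_{i=1}^m\xi_i\,h_f(x_i,z_i)\Big|.$$

**Assumption 1.** For some $C>0$ and $0\le\phi\le1/2$, we have $R_m(\mathcal H)\le Cm^{-\phi}$ for all $m\ge1$. The empirical tolerance is $\hat\epsilon=\epsilon-\hat c_0+s$ for a deterministic slack $s$.

Fix $\delta\in(0,1)$ and put
$$k=\sqrt{\tfrac12\ln(8/\delta)},\qquad e_m=\alpha+2Cm^{-\phi}+km^{-1/2}.$$

**Theorem 1.** *Let Assumption 1 hold with $s\ge e_n$. Then Algorithm 1 stops within $\lceil2\rho^2B^2/\nu^2\rceil$ iterations. With probability at least $1-\delta$, either it returns null and (1) is infeasible, or it returns a distribution $\hat Q$ such that*
$$\operatorname{loss}(\hat Q)\le\epsilon+2s+\frac{b+2\nu}{B} \tag{2}$$
*and, for every $\tilde Q$ feasible in (1),*
$$\operatorname{disparity}(\hat Q)\le\operatorname{disparity}(\tilde Q)+2\nu+2\sum_a|\beta_a|\,e_{n_a}. \tag{3}$$

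Substituting the parameters of [1] gives their theorem. In asymptotic statements, $\epsilon,\delta,\beta_a,C,C''$ and the proportionality constants are fixed. The notation $\tilde O$ hides powers of $\ln n$ and $\ln(1/\delta)$, and $C'=\tilde O(1)$, as is implicit in [1].

**Corollary 1 (Theorem 1 of [1]).** *Let Assumption 1 hold with*
$$s=C'n^{-\phi}-C''n^{-1/2},\qquad C'\ge2C+2+\sqrt{2\ln(8N/\delta)},\qquad C''\ge k,$$
*and take $\nu\propto n^{-\phi}$, $B\propto n^\phi$ and $N\propto n^\phi$. Then the conclusion of Theorem 1 holds with $O(n^{4\phi})$ iterations and with*
$$\operatorname{loss}(\hat Q)\le\epsilon+\tilde O(n^{-\phi}),\qquad \operatorname{disparity}(\hat Q)\le\operatorname{disparity}(\tilde Q)+\tilde O(n_0^{-\phi})+\tilde O(n_1^{-\phi}).$$
*For any choice of the constants this is true for all sufficiently large $n$. If $C''=k$ and $N\ge n^\phi/2$, it is true for every $n$.*

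The statement in [1] does not mention a lower bound on $n$. For arbitrary constants one is necessary, as the example in §A shows. The reason is that both the term $-C''n^{-1/2}$ and the discretization error use up slack, which the feasibility step in [1] does not account for. Our deviation bound is smaller and leaves room for both, so the tolerance of [1] can be kept as printed.

## 5 Optimizing Under Selective Labels

Suppose $Y$ is observed only when a decision $D$ equals $1$. If $D$ is independent of $Y$ given $X$ and $\mathbb P(D=1\mid X)>0$, then $\mu(x)=\mathbb E[Y\mid X=x]$ is identified. Theorem 2 of [1] treats the oracle case, in which the algorithm receives $\mu(X_i)$ in place of $Y_i$.

In this section, take $l$ to be defined on $[0,1]^2$ and let $\mathcal E_a=\{A=a\}$. For a known weight $w:\mathcal X\to[0,1]$ with $\omega_a=\mathbb E_aw>0$, define
$$\operatorname{loss}_\mu(f)=\mathbb E\,l(\mu(X),f(X)),\qquad \operatorname{disparity}_w(f)=\sum_a\beta_a\frac{\mathbb E_a[wf]}{\omega_a}.$$
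The weight $w=1$ gives the group means. For binary $Y$, the weights $\mu$ and $1-\mu$ give the group means conditional on $Y=1$ and $Y=0$, provided $\mathbb E[Y\mid X,A]=\mu(X)$. The identification argument in [1] uses this equality too.

Let $\underline f$ denote $f$ rounded down to a multiple of $\alpha$. The algorithm now uses the ratio estimator
$$d(f)=\sum_a\beta_a\frac{\hat{\mathbb E}_a[w\underline f]}{\hat{\mathbb E}_aw},\qquad\text{with }0/0=0.$$

**Theorem 2.** *In this setting, Theorem 1 holds with $\operatorname{loss}_\mu$ and $\operatorname{disparity}_w$ in (1)–(3), and with $3e_{n_a}/\omega_a$ in place of $e_{n_a}$ in (3). Hence the rates of Corollary 1 hold as well.*

As in [1], these rates absorb the factors $1/\omega_a$. Feasibility here refers to $\operatorname{loss}_\mu$, the loss that the algorithm sees. If $l$ is convex in its first argument, Jensen's inequality gives $\operatorname{loss}_\mu\le\operatorname{loss}$, so every model feasible for the original loss is also covered.

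## 6 Conclusion

The FaiRS guarantee follows from one deterministic lemma and one deviation bound, with no change to the algorithm. The threshold grid contributes only its rounding error, and no factor $\ln N$ enters the disparity bound. With the slack $s=e_n$, the loss bound is also free of logarithms in $n$.

## A Additional Theoretical Results

We show that Corollary 1 cannot hold for every $n$ and every choice of constants. Take $\mathcal Y=\{0\}$, $\mathcal F=\{0\}$, $l(y,u)=|y-u|$ and $\epsilon=0$. Problem (1) is feasible, and $R_m(\mathcal H)\le m^{-1/2}$. On every sample $g=\alpha/2-s$, so the algorithm returns *null* with probability one whenever
$$\alpha/2-s>(b+2\nu)/B.$$
At any given $n$, a large enough $C''$ forces this inequality. A coarse grid does the same even when $C'$ and $C''$ take their smallest permitted values. To see this, fix a large $n$, take $B=1/\nu=\sqrt n$, and choose the proportionality constant of $N$ so that $N=1$.

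## B Proofs of Main Results

The proofs use Lemmas 1 and 2, which are stated and proved in §C.

### Proof of Theorem 1

The iteration bound is part of Lemma 1.

Recall that $\underline f$ is $f$ rounded down to a multiple of $\alpha$. A grid point $z$ has $h_f(x,z)=1$ exactly when $z\le\underline f(x)$. Counting these points, and telescoping the costs over them, gives
$$\underline f(x)=\mathbb E_Z\,h_f(x,Z),$$
$$\ell_f(x,y):=l\big(\underline y,\underline f(x)+\tfrac\alpha2\big)=l(\underline y,\tfrac\alpha2)+\mathbb E_Z\big[c(\underline y,Z)h_f(x,Z)\big].$$
Thus $\underline f$ and $\ell_f$ have the form required by Lemma 2. They are within $\alpha$ of $f(x)$ and $l(y,f(x))$ respectively, and
$$d(f)=\sum_a\beta_a\hat{\mathbb E}_a\underline f,\qquad g(f)=\hat{\mathbb E}\,\ell_f-\epsilon-s. \tag{4}$$

Apply Lemma 2 with $\gamma=\delta/4$ to $\ell_f$ on the whole sample and to $\underline f$ on each group. For group $a$, first condition on which indices fall in $\mathcal E_a$. Those observations are then independent draws from the law given $\mathcal E_a$. Adding the rounding error $\alpha$, the three sample means are uniformly within $e_n$, $e_{n_0}$ and $e_{n_1}$ of $\operatorname{loss}(f)$, $\mathbb E_0f$ and $\mathbb E_1f$, with probability at least $1-\delta$. On this event, since $e_n\le s$, every $Q$ satisfies
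$$g(Q)\le\operatorname{loss}(Q)-\epsilon\le g(Q)+2s, \tag{5}$$
$$|d(Q)-\operatorname{disparity}(Q)|\le\sum_a|\beta_a|e_{n_a}. \tag{6}$$

Any non-null output has $g(\hat Q)\le(b+2\nu)/B$, so (5) gives (2).

Now let $\tilde Q$ be any feasible point of (1). By (5), $g(\tilde Q)\le0$. At the stopping time $t$, Lemma 1 therefore gives
$$d(Q_t)+B\,g(Q_t)_+\le d(\tilde Q)+2\nu.$$
Two values of $d$ differ by at most $b$, so $g(Q_t)\le(b+2\nu)/B$ and the output is not *null*. Dropping the nonnegative term $B\,g(Q_t)_+$ and applying (6) to both sides gives (3). $\square$

### Proof of Corollary 1

The lower bound on $C'$ gives
$$n^\phi(s-e_n)\ \ge\ 2+\sqrt{2\ln(8N/\delta)}-\frac{n^\phi}{N}-(C''+k)\,n^{\phi-1/2}.$$
The square root is at least $2k$, so the right side is nonnegative when $C''=k$ and $N\ge n^\phi/2$. For arbitrary constants it is eventually positive. Indeed, if $\phi>0$, the square root diverges and the subtracted terms stay bounded. If $\phi=0$, then $n^\phi/N\le1$ and the last term tends to zero.

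Theorem 1 therefore applies. By (4), $\rho\le\max\{1,\epsilon+s\}=O(1)$, so there are $O(n^{4\phi})$ iterations. Each of $s,\nu,1/B,\alpha$ is $\tilde O(n^{-\phi})$, and $n_a\le n$ gives $e_{n_a}=\tilde O(n_a^{-\phi})$. Substitute into (2) and (3). $\square$

### Proof of Theorem 2

Use the proof of Theorem 1 with outcome $\mu(X)$. Two values of $d$ still differ by at most $b$, so only (6) needs a replacement.

Within each group, apply Lemma 2 with $\gamma=\delta/8$ to $w\underline f$ (take $p=0$, $q=w$) and to $w$ (take $p=w$, $q=0$). Including the loss event, the total failure probability is at most $3\delta/4$. In group $a$, both deviations are at most
$$r=2Cn_a^{-\phi}+\sqrt{\ln(16/\delta)/(2n_a)}\le\tfrac32(e_{n_a}-\alpha).$$
The ratio $M=\hat{\mathbb E}_a[w\underline f]/\hat{\mathbb E}_aw$ lies in $[0,1]$, and hence
$$\big|\omega_aM-\mathbb E_a[w\underline f]\big|=\big|(\hat{\mathbb E}_a-\mathbb E_a)[w\underline f]-M(\hat{\mathbb E}_a-\mathbb E_a)w\big|\le2r.$$
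It follows that $|M-\mathbb E_a[wf]/\omega_a|\le\alpha+2r/\omega_a\le3e_{n_a}/\omega_a$, as required. $\square$

## C Auxiliary Lemmas

### C.1 The Duality Gap

**Lemma 1.** *Algorithm 1 stops at some $t\le\lceil2\rho^2B^2/\nu^2\rceil$. At that time,*
$$d(Q_t)+B\,g(Q_t)_+\le d(Q)+2\nu\qquad\text{whenever } g(Q)\le0.$$

*Proof.* The stopping rule implies $\overline L_t\le\underline L_t+2\nu$. If $g(Q)\le0$, then $\underline L_t\le L(Q,\bar\lambda_t)\le d(Q)$. This proves the displayed inequality.

Since $\underline L_t\le L(Q_t,\bar\lambda_t)\le\overline L_t$, the algorithm must stop once $\overline L_t-\underline L_t\le\nu$. Each $f_j$ minimizes $L(\cdot,\lambda_j)$, so
$$\underline L_t=\min_f\frac1t\sum_{j\le t}L(f,\lambda_j)\ \ge\ d(Q_t)+\frac1t\sum_{j\le t}\lambda_j\,g(f_j).$$
Substituting $\lambda_j=B\sigma(\theta_j)$ and $g(f_j)=(\theta_{j+1}-\theta_j)/\eta$ gives
$$\overline L_t-\underline L_t\le\frac{B}{\eta t}\Big[(\theta_{t+1})_+-\sum_{j\le t}\sigma(\theta_j)(\theta_{j+1}-\theta_j)\Big].$$
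The function $\sigma$ is $\frac14$-Lipschitz and each step has length at most $\eta\rho$. The $j$th summand is therefore within $(\eta\rho)^2/8$ of the oriented integral $\int_{\theta_j}^{\theta_{j+1}}\sigma$. These integrals add up to $\int_0^{\theta_{t+1}}\sigma$, and for every real $\theta$,
$$\theta_+-\int_0^\theta\sigma(u)\,du=\int_0^{|\theta|}\frac{du}{1+e^u}\le\ln2.$$
With $\eta=\nu/(2\rho^2B)$ and $t\ge2\rho^2B^2/\nu^2$, we conclude that
$$\overline L_t-\underline L_t\le\frac{B\ln2}{\eta t}+\frac{B\eta\rho^2}{8}\le\Big(\ln2+\frac1{16}\Big)\nu<\nu.\qquad\square$$

### C.2 Concentration of Whole Predictions

We use the bounded differences inequality [14]. If $\Phi$ is a function of $m$ independent variables, and changing any one of them changes $\Phi$ by at most $1/m$, then $\mathbb P(\Phi>\mathbb E\Phi+\tau)\le e^{-2m\tau^2}$ for all $\tau>0$.

**Lemma 2.** *Write $v=(x,a,y)$, and suppose the functions*
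$$\psi_f(v)=p(v)+\mathbb E_Z\big[q(v,Z)\,h_f(x,Z)\big],\qquad f\in\mathcal F,$$
*take values in $[0,1]$, where $p$ and $q$ do not depend on $f$ and $|q|\le1$. Let $V_1,\dots,V_m$ be independent draws from any distribution, and let $\gamma\in(0,1)$. With probability at least $1-\gamma$,*
$$\sup_f\big|(\hat{\mathbb E}-\mathbb E)\psi_f\big|\le2R_m(\mathcal H)+\sqrt{\frac{\ln(2/\gamma)}{2m}}.$$

*Proof.* Let $\Phi=\sup_f(\hat{\mathbb E}-\mathbb E)\psi_f$. Changing one observation changes $\Phi$ by at most $1/m$, and the family $1-\psi_f$ has the same form as $\psi_f$. By the bounded differences inequality applied to both families, it suffices to show $\mathbb E\Phi\le2R_m(\mathcal H)$.

The term $(\hat{\mathbb E}-\mathbb E)p$ does not depend on $f$ and has mean zero. A supremum of averages over $Z$ is at most the average of the suprema. So it is enough to prove the bound for $u_f(v)=q(v,z)h_f(x,z)$ with $z$ fixed.

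Let $(V_i')$ be an independent copy of the sample. By Jensen's inequality, and because exchanging $V_i$ with $V_i'$ preserves the joint law,
$$\mathbb E\sup_f(\hat{\mathbb E}-\mathbb E)u_f\le\mathbb E\sup_f\frac1m\sum_i\xi_i\big(u_f(V_i)-u_f(V_i')\big)\le2\,\mathbb E\sup_f\Big|\frac1m\sum_i\xi_i\,q_i\,h_f(X_i,z)\Big|,$$
where $q_i=q(V_i,z)$. With the $X_i$ held fixed, the last expectation over $\xi$ is a convex function of $(q_i)\in[-1,1]^m$, so it is largest at a vertex of the cube. At a vertex, the products $\xi_iq_i$ are again independent uniform signs, and the expectation is at most $R_m(\mathcal H)$. $\square$
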